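# Geodesic convexity of the Compound Gaussian change detector: application to unbiasedness and monotonicity of the power

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does the Compound Gaussian change detector raise more alarms as the parameters of the images move apart along Fisher geodesics? We prove that every increasing convex function of the log-detector has a geodesically convex expectation. We deduce that, at all sufficiently low false alarm rates, the detector is strictly unbiased against every change and its power increases along geodesics of any prescribed length. Only the case of two images in dimension two is excluded. For the complex Gaussian detector, the miss probability is shown to be geodesically log-concave, so that the power is monotone at every threshold. This last property fails for the Compound Gaussian detector, because a change of shape can mask a change of textures.

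## 1. Introduction

Changes in a time series of multivariate SAR images are commonly detected by testing the equality of covariance matrices. For complex Gaussian pixels, the Generalized Likelihood Ratio Test (GLRT) is the Wishart test of [2, 3]. For Compound Gaussian (CG) pixels, where each pixel has its own unknown power, it was derived in [4]. Bouchard *et al.* [1] obtained the Fisher metric, geodesics and distance of the CG model, and used them to update this detector recursively; see [5] for an extension.

In these works, the geometry serves to estimate the parameters. It also says what a larger change is, which leads to two questions. Does the detection probability increase when the parameters move apart along geodesics? Is the detector at least *unbiased*, *i.e.* is an alarm more likely with a change than without? The second property is not automatic: it fails for the uncorrected GLRT of equal variances with unknown means and unequal sample sizes.

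For real Gaussian data, unbiasedness of the Wishart test was proved by Sugiura and Nagao [6] for two samples and by Perlman [7] in general. The monotonicity results we know of are partial. They cover one-sided tests [8], scalar data [9], and particular variations of the eigenvalues with two samples [10, 11]. The integrated miss probability is studied in [12]. These works rely on closed-form statistics, whereas the CG detector is defined by fixed-point equations. We know of no finite-sample result on its power.

The main contribution of this paper is to show that the mean response of the CG detector is convex in the geometry of [1] (Theorem 3.3), and to deduce its unbiasedness at low false alarm rates, uniformly over all changes (Theorem 4.4). The exact tail of the detector is obtained on the way (Proposition 4.2). For the complex Wishart test, monotonicity along all geodesics leaving the null hypothesis is proved for every dimension, number of samples and threshold (Theorem 3.4). The same statement is disproved for the CG detector (Theorem 5.1).

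Our convexity is in the *true* parameters, and differs from the known geodesic convexity of the negative log-likelihood [13]. It is obtained by continuing the geodesics to complex time, with tools from three sources. Maximum likelihood is viewed as norm minimization over a group orbit, as in [14, 15]. The minimum principle for plurisubharmonic functions, and the convexity of invariant ones, go back to [16, 17]. The proof of Theorem 3.4 follows that of the complex Prékopa theorem by Berndtsson and Cordero-Erausquin [18, 19].

## 2. Data Model

Let $n>p\ge2$, $T\ge2$ and $m=np$. An image is a matrix $X=[x_1,\dots,x_n]$ in $\mathcal E=\mathbb C^{p\times n}$, equipped with the Frobenius inner product. Its columns are independent, with $x_i\sim\mathcal{CN}(0,\tau_i\Sigma)$, deterministic textures $\tau_i>0$, and $\det\Sigma=1$.

We identify $\theta=(\Sigma,\tau)$ with the covariance operator $X\mapsto\Sigma X\operatorname{diag}(\tau)$. Let $\mathcal G$ be the group of invertible operators $g:X\mapsto AXD$, with $D$ complex diagonal. Then $\det g=(\det A)^n(\det D)^p$. Let $\mathcal K$ be the subgroup of unitary elements.

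The manifold of [1] is $\mathcal M=\{gg^*:g\in\mathcal G\}$. Its tangent space $\mathfrak p$ at the identity $I$ consists of the operators $\xi:X\mapsto VX+X\operatorname{diag}(u)$, with $V$ Hermitian traceless and $u\in\mathbb R^n$. The metric is $|\xi|^2=\frac1p\operatorname{tr}V^2+\frac1n\|u\|^2$, and the distance is denoted $\delta$.

Bold letters denote $T$-tuples, and operations on them are componentwise. Independent images with parameters $\boldsymbol\theta=\mathbf g\mathbf g^*$ can be written $\mathbf X=\mathbf g\mathbf Z$, with $\mathbf Z$ standard complex Gaussian. By [1, Proposition 3.2], the geodesics of $\mathcal M^T$ are
$$\gamma(s)=\mathbf g\,e^{s\boldsymbol\xi}\,\mathbf g^*,\qquad\boldsymbol\xi\in\mathfrak p^T.\tag{1}$$

The null hypothesis is $\mathcal N=\{\theta_1=\dots=\theta_T\}$. A geodesic *leaves* $\mathcal N$ if it starts in $\mathcal N$ and is not contained in it. Since the curvature is nonpositive, the distances $\delta(\gamma_a(s),\gamma_b(s))$ are then nondecreasing for $s\ge0$, and one of them tends to infinity.

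The *capacity* of $k$ images is
$$c(X_1,\dots,X_k)=\inf\Big\{\sum_t\|gX_t\|^2:\ g\in\mathcal G,\ |\det g|=1\Big\}.$$
It is multiplied by $|\det g|^{2/m}$ when the same $g$ is applied to all images. The maximal likelihood of $k$ images with a common parameter is $(km/(\pi e\,c))^{km}$. The detector [1, Eq. (4)] is therefore
$$\Lambda(\mathbf X)=\frac{(c(\mathbf X)/T)^{Tm}}{\prod_tc(X_t)^m}\ \ge1,$$
and it factorizes as
$$\Lambda(\mathbf g\mathbf Z)=\frac{N_{\mathbf g}(\mathbf Z)}{\prod_tc(Z_t)^m},\qquad N_{\mathbf g}(\mathbf Z)=\frac{(c(\mathbf g\mathbf Z)/T)^{Tm}}{\prod_t|\det g_t|^2}.\tag{2}$$
For a threshold $\lambda>1$, the power is $P_\lambda(\boldsymbol\theta)=\mathbb P_{\boldsymbol\theta}(\Lambda\ge\lambda)$. The false alarm rate is $P_\lambda(\mathbf I)$.

Two elementary facts about $\mathbb E_{\boldsymbol\theta}\psi(\Lambda)$ are used throughout.

**(F1)** Since $\Lambda$ is scale invariant, this expectation is the uniform average of $\psi(\Lambda)\,\ell_{\boldsymbol\theta}$ over the unit sphere of $\mathcal E^T$, where
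$$\ell_{\boldsymbol\theta}(\mathbf X)=\langle\mathbf X,\boldsymbol\theta^{-1}\mathbf X\rangle^{-Tm}\prod_t(\det\theta_t)^{-1}.$$
If $\psi(\Lambda)$ is integrable at $\mathbf I$, the expectation is thus finite and real analytic on $\mathcal M^T$.

**(F2)** The expectation is constant on $\mathcal N$, and its differential vanishes there. Indeed, it is invariant under permutations of the images and under the simultaneous congruences $\theta_t\mapsto g\theta_tg^*$. By the first invariance, its differential at $\mathbf I$ is a linear form in $\sum_t\xi_t$. By the second, this form is zero.

## 3. Geodesic convexity of the change detector

A tuple of images is called *regular* if some linear combination of them has all its $p\times p$ minors nonzero. This is an open condition, and a single Gaussian image satisfies it almost surely. The next proposition is an instance of the principles of [14, 16, 17]. A direct proof is given.

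**Proposition 3.1 (Capacity).** *At a regular tuple $\mathbf X$, the map $g\mapsto\|g\mathbf X\|$ is proper on $\{|\det g|=1\}$, and $c$ is positive and smooth near $\mathbf X$. Moreover, $\log c$ is plurisubharmonic on $\mathcal E^k$ for every $k$.*

*Proof.* For properness, it suffices to treat one image $X$ whose minors $\det X_J$ are nonzero. Write $g=(A,D)$ with $|\det A|=|\det D|=1$, and suppose $\|gX\|$ is bounded. The minors of $gX$ have moduli $|\det X_J|\prod_{i\in J}|d_i|$, so the numbers $\prod_{i\in J}|d_i|$ are bounded above. Their product over all $J$ is one, so they are also bounded below. As $n>p$, each $|d_i/d_j|$ is a ratio of two of them. Hence $D$ and $D^{-1}$ are bounded, and so is $A=(gX)_JD_J^{-1}X_J^{-1}$.

The infimum is thus attained, and by invariance we may assume that it is attained at $g=I$. Let $\mathfrak p_0$ be the set of traceless operators in $\mathfrak p$. Then $\eta=0$ minimizes $\langle\mathbf X,e^\eta\mathbf X\rangle$ over $\mathfrak p_0$, so
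$$\langle\mathbf X,\eta\mathbf X\rangle=0\qquad(\eta\in\mathfrak p_0).\tag{3}$$
The Hessian is $\|\eta\mathbf X\|^2$, which is positive definite by properness. The objective is convex along geodesics, so its critical points are global minimizers. The implicit function theorem then shows that $c$ is smooth.

Let $\Pi$ be the real orthogonal projection onto $\mathfrak p_0\mathbf X$. For a tuple $\mathbf Y$ and $z\in\mathbb C$, the objective at $\mathbf X+z\mathbf Y$ equals, to second order in $(z,\eta)$,
$$\|\mathbf X+z\mathbf Y\|^2+2\operatorname{Re}\langle\eta\mathbf X,z\mathbf Y\rangle+\tfrac12\|\eta\mathbf X\|^2.$$
Therefore $c(\mathbf X+z\mathbf Y)=\|\mathbf X+z\mathbf Y\|^2-2\|\Pi(z\mathbf Y)\|^2+O(|z|^3)$. At $z=0$ this gives
$$\frac c4\,\Delta_z\log c=\|\mathbf Y\|^2-\|\Pi\mathbf Y\|^2-\|\Pi(i\mathbf Y)\|^2-\frac{|\langle\mathbf X,\mathbf Y\rangle|^2}{\|\mathbf X\|^2}.$$
Apply (3) to $\eta$ and to $i[\eta,\eta']\in\mathfrak p_0$. It follows that the real subspaces $\mathfrak p_0\mathbf X$, $i\mathfrak p_0\mathbf X$ and $\mathbb C\mathbf X$ are mutually orthogonal. The right-hand side is thus nonnegative by Bessel's inequality.

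Finally, fix a regular image $X_0$. On all of $\mathcal E^k$, $\log c(\mathbf X)$ is the decreasing limit of the plurisubharmonic functions $\log c(\mathbf X,\varepsilon X_0)$ as $\varepsilon\downarrow0$. ∎

Along a geodesic, imaginary time acts on the data by unitary maps. Averaging therefore turns subharmonicity into convexity.

**Proposition 3.2 (Averaging).** *Let $\omega$ be a measure and $r$ a real function on $\mathcal E^T$, both invariant under $\mathcal K^T$. Let $\varphi\ge0$ be convex and nondecreasing. Then*
$$F(\mathbf g\mathbf g^*)=\int\varphi\big(\log N_{\mathbf g}(\mathbf Z)+r(\mathbf Z)\big)\,d\omega(\mathbf Z)$$
*is well defined on $\mathcal M^T$. If $F$ is finite and continuous, it is geodesically convex.*

*Proof.* The first claim follows from $N_{\mathbf g\mathbf k}(\mathbf Z)=N_{\mathbf g}(\mathbf k\mathbf Z)$ for $\mathbf k\in\mathcal K^T$. For the geodesic (1), put $\mathbf g(z)=\mathbf ge^{z\boldsymbol\xi/2}$, so that $\mathbf g(z)\mathbf g(z)^*=\gamma(\operatorname{Re}z)$.

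The function $z\mapsto\log N_{\mathbf g(z)}(\mathbf Z)$ is subharmonic, by Proposition 3.1 and because $\log|\det g_t(z)|$ is harmonic. So is the integrand. Integrating its submean inequality shows that $F(\gamma(\operatorname{Re}z))$ is subharmonic. A subharmonic function of $\operatorname{Re}z$ alone is convex. ∎

**Theorem 3.3 (Mean response of the CG detector).** *Let $\varphi$ be convex, nondecreasing and nonconstant on $[0,\infty)$. Suppose that $\Phi(\boldsymbol\theta)=\mathbb E_{\boldsymbol\theta}\varphi(\log\Lambda)$ is finite at $\mathbf I$. Then:*

1. *$\Phi$ is geodesically convex on $\mathcal M^T$.*
2. *$\Phi$ is strictly increasing along every geodesic leaving $\mathcal N$.*
3. *Adding changes of shape to changes of textures never lowers it: $\Phi\big((\Sigma_t,\tau^{(t)})_t\big)\ge\Phi\big((I_p,\tau^{(t)})_t\big)$.*

*Proof.* We may assume that $\varphi=0$ on $(-\infty,0]$. Claim 1 follows from (2), (F1) and Proposition 3.2, with $\omega$ the standard Gaussian law and $r=-m\sum_t\log c(Z_t)$.

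For claim 2, let $d(\theta;X)\ge0$ be the maximal log-likelihood of $X$ minus its log-likelihood at $\theta$. Then
$$\log\Lambda(\mathbf g\mathbf Z)=\min_\theta\sum_td(g_t^{-1}\theta g_t^{-*};Z_t).$$
For regular $Z_t$, the sublevel sets of $d(\cdot\,;Z_t)$ are compact by Proposition 3.1. So, for fixed $\mathbf Z$, a bound on $\Lambda$ places a common point within bounded distance of all the $\theta_t$. Hence $\Lambda\to\infty$ almost surely along a geodesic leaving $\mathcal N$, and $\Phi\to\infty$ by Fatou's lemma. The function $\Phi\circ\gamma$ is convex, analytic and nonconstant, with zero derivative at $0$ by (F2). It is therefore strictly increasing.

For claim 3, fix the textures. At $\Sigma_t=I_p$, the differential of $\Phi$ is a linear form in the traceless matrices $V_t$, invariant under their simultaneous unitary conjugation. It is thus zero, and claim 1 concludes. ∎

The theorem applies to $\varphi(x)=x$ and $\varphi(x)=(x-a)_+$, by Proposition 4.2 below. It does not apply to the power, since an indicator is not convex. For the Gaussian detector, an additional symmetry removes this obstacle.

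Let $S_1,\dots,S_T$ be independent complex Wishart matrices with $n_t\ge p$ degrees of freedom and arbitrary positive definite parameters $\Sigma_t$. With $S=\sum_tS_t$ and $n_0=\sum_tn_t$, the Gaussian detector is
$$\Lambda_G=\frac{\det(S/n_0)^{n_0}}{\prod_t\det(S_t/n_t)^{n_t}}.$$
The geodesics are $\Sigma_t(s)=A_te^{sV_t}A_t^H$, with $V_t$ Hermitian.

**Theorem 3.4 (Power of the Gaussian detector).** *For every $\lambda>1$, the miss probability $\mathbb P(\Lambda_G<\lambda)$ is geodesically log-concave in $(\Sigma_1,\dots,\Sigma_T)$. The power is strictly increasing along every geodesic leaving $\{\Sigma_1=\dots=\Sigma_T\}$.*

*Proof.* We use Hörmander's estimate [20, Theorem 2.2.1′]. Let $\Omega\subset\mathbb C^N$ be open and pseudoconvex, and let $\phi$ be smooth on $\Omega$ with complex Hessian at least the identity. For every smooth $f$, there is a holomorphic $F$ on $\Omega$ such that
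$$\int_\Omega|f-F|^2e^{-\phi}\le\int_\Omega\sum_j\Big|\frac{\partial f}{\partial\bar z_j}\Big|^2e^{-\phi}.\tag{4}$$

*Log-concavity.* Along the geodesic, $S_t$ has the law of $A_tH_tH_t^HA_t^H$, where the $p\times p$ matrix $H_t$ has density, up to a constant independent of $s$,
$$e^{-sn_t\operatorname{tr}V_t}\,|\det H_t|^{2(n_t-p)}\,e^{-\langle H_t,e^{-sV_t}H_t\rangle}.$$
Let $\Omega\subset GL_p(\mathbb C)^T$ be the set where $\Lambda_G<\lambda$. By the Cauchy–Binet formula, $\det S$ is a sum of squared moduli of polynomials in $\mathbf H$. Each $\log\det S_t$ is pluriharmonic. Thus $\log\Lambda_G$ is plurisubharmonic on the pseudoconvex set $GL_p(\mathbb C)^T$, and $\Omega$ is pseudoconvex.

The function $\log\Lambda_G$ is also invariant under $H_t\mapsto H_tU_t$ for unitary $U_t$. As in Proposition 3.2, it is therefore geodesically convex in $(S_t)$. Its sublevel sets are connected, and so is $\Omega$.

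Apply (4) with
$$\phi=\|\mathbf H\|^2-\sum_t(n_t-p)\log|\det H_t|^2,\qquad f=\langle\mathbf H,\mathbf V\mathbf H\rangle.$$
The set $\Omega$ and the functions $\phi$ and $f$ are invariant under the right action of $U(p)^T$. Averaging $F$ over this group thus preserves (4). An invariant holomorphic function has zero differential, because skew-Hermitian matrices span all matrices over $\mathbb C$. So $F$ may be taken constant.

For the probability measure proportional to $e^{-\phi}$ on $\Omega$, we obtain
$$\frac{d^2}{ds^2}\log\mathbb P(\Lambda_G<\lambda)\Big|_{s=0}=\operatorname{Var}f-\mathbb E\|\mathbf V\mathbf H\|^2\le0.$$
Any point of the geodesic can serve as origin, so log-concavity follows.

*Monotonicity.* Let $\Sigma_t=I_p$ and $\psi=\mathbf 1_{\{\Lambda_G<\lambda\}}$. The gradient of the miss probability in $\Sigma_t$ is $\mathbb E[\psi\,(S_t-n_tI_p)]$. These gradients sum to zero by invariance.

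For $b>0$, the null density multiplied by $\Lambda_G^{-b}$ is a function of $S$ times the density of independent Wishart matrices with $(1+b)n_t$ degrees of freedom. For those matrices, $\mathbb E[S_t\mid S]=(n_t/n_0)S$. Hence $\mathbb E[\Lambda_G^{-b}(S_t-n_tS/n_0)]=0$ for all $b>0$. By uniqueness of Laplace transforms, the same holds with $\psi$ in place of $\Lambda_G^{-b}$. Each gradient is thus $n_t/n_0$ times their sum, which is zero.

Along a geodesic leaving the null hypothesis, the miss probability is therefore log-concave, analytic and stationary at $0$. It tends to zero, as in Theorem 3.3. It is thus strictly decreasing. ∎

## 4. Application to detection at low false alarm rates

We return to the CG detector. Its large values come from images that are almost of rank $p-1$, and Proposition 3.2 will be applied to a measure carried by such images. We first show that the other ways in which the capacity can vanish are less likely.

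**Proposition 4.1 (Negative moments).** *Let $Q$ be uniformly distributed among the $p\times n$ matrices with orthonormal rows. Then $\mathbb E\,c(Q)^{-bm}<\infty$ for $0<b<1$.*

*Proof.* Let $\mathfrak a$ be the space of real traceless diagonal $n\times n$ matrices. Put $\Psi_Q(a)=n\log\det(Qe^aQ^H)$ and $\chi(Q)=-\inf_{\mathfrak a}\Psi_Q$. Minimizing first over $A$ gives $c(Q)^m=p^me^{-\chi(Q)}$. For regular $Q$, the Cauchy–Binet formula shows that $\Psi_Q$ is convex and proper.

View $Q$ as a point of the Grassmannian, and let $Q\cdot a$ be the row space of $Qe^{a/2}$. Then $\chi(Q\cdot a)=\Psi_Q(a)+\chi(Q)$. The Jacobian of $Q\mapsto Q\cdot a$ is $e^{-\Psi_Q(a)}$, since this is the density of the row space of $Ze^{-a/2}$ for a standard Gaussian $Z$ (the matrix angular Gaussian law). The measure $e^\chi dQ$ is therefore invariant under $\mathfrak a$.

Let $J_b(Q)=\int_{\mathfrak a}e^{-(1-b)\chi(Q\cdot a)}da$, which is constant on orbits. Fubini's theorem and invariance give
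$$\mathbb Ee^{b\chi}=\iint\frac{e^{-(1-b)\chi(Q)}\,e^{-\chi(Q\cdot a)}}{J_0(Q)}\,e^{\chi(Q)}dQ\,da=\mathbb E\,\frac{J_b}{J_0}.$$
On each orbit, choose $Q$ with $\chi(Q)=0$. Convexity gives $\chi(Q\cdot(1-b)a)\le(1-b)\chi(Q\cdot a)$. Hence $J_b\le(1-b)^{-(n-1)}J_0$. ∎

Let $\mathcal V\subset\mathcal E^T$ be the set of tuples whose images all have rank at most $p-1$, and put
$$\beta=\frac{n-p+1}{n}\in(0,1).$$
The set $\mathcal V$ is invariant under $\mathcal G^T$. It is the image of a vector space under a polynomial map, so the polynomial functions on $\mathcal V$ form an integral domain. Regular tuples are dense in $\mathcal V$, since $Z_1+Z_2$ takes every value in $\mathcal E$.

**Proposition 4.2 (Tail of the detector).** *There is a finite $\mathcal K^T$-invariant measure $\omega$, with support $\mathcal V$ and carried by regular tuples, such that for every $\boldsymbol\theta=\mathbf g\mathbf g^*$, as $\lambda\to\infty$,*
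$$P_\lambda(\boldsymbol\theta)\sim\kappa(\boldsymbol\theta)\,\lambda^{-\beta}(\log\lambda)^{T-1},\qquad\kappa(\boldsymbol\theta)=\int N_{\mathbf g}^\beta\,d\omega\in(0,\infty).$$
*The ratio $\rho_\lambda=P_\lambda/P_\lambda(\mathbf I)$ converges to $\rho=\kappa/\kappa(\mathbf I)$ locally uniformly, with all its derivatives. The function $\rho$ is geodesically convex.*

*Proof.* Write a standard Gaussian image as $Z=U\operatorname{diag}(\sqrt{\sigma_j})\,Q$, where $U$, $Q$ and $\sigma$ are independent and $U$, $Q$ are uniform. The density of $\sigma_1>\dots>\sigma_p$ is proportional to $\prod_j\sigma_j^{n-p}e^{-\sigma_j}\prod_{j<k}(\sigma_j-\sigma_k)^2$ [21].

Put $\sigma_p=\sigma_{p-1}e^{-y/n}$ with $y>0$, and $\zeta=(U,Q,\sigma_1,\dots,\sigma_{p-1})$. The law of $(y,\zeta)$ is $q\,e^{-\beta y}\,dy\,d\nu(\zeta)$, where
$$q=e^{-\sigma_p}\prod_{j<p}(1-\sigma_p/\sigma_j)^2,$$
$$d\nu\propto\sigma_{p-1}^{n\beta}\prod_{j<p}\sigma_j^{n\beta+1}e^{-\sigma_j}\prod_{j<k<p}(\sigma_j-\sigma_k)^2\,d\sigma\,dU\,dQ.$$
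The measure $\nu$ is finite, $q\le1$, and $q\to1$ as $y\to\infty$. Moreover,
$$c(Z)^{-m}=e^yB(\zeta),\qquad B(\zeta)=c(Q)^{-m}\sigma_{p-1}^{-n}\prod_{j<p}\sigma_j^{-n}.\tag{5}$$
By Proposition 4.1, the measure $B^\beta\nu$ is finite and integrates every power of $\sigma_1$.

Now take $T$ copies, and write $\mathbf B=\prod_tB(\zeta_t)$ and $L=\log\lambda$. By (2) and (5), $\log\Lambda=\sum_ty_t+\log(N_{\mathbf g}\mathbf B)$. Substitute $\mathbf y=(L+v)\boldsymbol\alpha$, with $\boldsymbol\alpha$ in the unit simplex:
$$\frac{P_\lambda(\boldsymbol\theta)}{L^{T-1}e^{-\beta L}}=\iiint\Big(1+\frac vL\Big)_+^{T-1}e^{-\beta v}\prod_tq_t\ \mathbf 1_{\{v\ge-\log(N_{\mathbf g}(\mathbf Z)\mathbf B)\}}\,dv\,d\boldsymbol\alpha\,d\nu^{\otimes T}.\tag{6}$$

We have $N_{\mathbf g}\le\bar N:=C_{\mathbf g}(\sum_t\sigma_{t,1})^{Tm}$. For $L\ge1$, the integrand is thus bounded by $(1+v_+)^{T-1}e^{-\beta v}\mathbf 1_{\{v\ge-\log(\bar N\mathbf B)\}}$. The integral of this bound in $v$ is at most $C(1+(\bar N\mathbf B)^\beta)$, which is $\nu^{\otimes T}$-integrable.

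As $L\to\infty$, $\mathbf Z$ tends to the tuple $\mathbf Z^0(\boldsymbol\zeta)\in\mathcal V$ obtained by setting every $\sigma_{t,p}=0$. The map $\mathbf Z^0$ is real analytic on a connected manifold and has dense image in $\mathcal V$. Hence $\mathbf g\mathbf Z^0$ is regular for almost every $\boldsymbol\zeta$, and $N_{\mathbf g}$ is then positive and continuous at $\mathbf Z^0$. By dominated convergence, (6) tends to $\int N_{\mathbf g}^\beta\,d\omega$, where $\omega$ is the image under $\mathbf Z^0$ of $\mathbf B^\beta\nu^{\otimes T}/(\beta\,(T-1)!)$.

By (F1), $\rho_\lambda$ is the average of $\ell_{\boldsymbol\theta}$ under a probability measure on the sphere. Its derivatives are therefore locally bounded uniformly in $\lambda$, and pointwise convergence implies convergence of all derivatives. Convexity follows from Proposition 3.2 with $\varphi(x)=e^{\beta x}$. ∎

Thus the slope $\rho$ of the receiver operating characteristic at the origin is geodesically convex. Note that a chi-squared approximation would predict the exponent $1$ in place of $\beta$. For the values $p=10$, $n=20$ used in [1], $\beta=0.55$.

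To obtain one threshold that works for all changes, very small and very large changes must be controlled. Both are handled with the following polynomials. For each map $\mathsf t:\{1,\dots,n\}\times\{1,\dots,p\}\to\{1,\dots,T\}$, let
$$f_{\mathsf t}(\mathbf X)=\prod_{i=1}^n\det\big[x_{i+1}^{(\mathsf t(i,1))},\dots,x_{i+p}^{(\mathsf t(i,p))}\big],$$
where $x_i^{(t)}$ is column $i$ of $X_t$ and pixel indices are taken modulo $n$. Let $\mathfrak n=\{\boldsymbol\xi\in\mathfrak p^T:\sum_t\xi_t=0\}$.

**Proposition 4.3 (Determinantal invariants).** *We have $|f_{\mathsf t}|^2\le c^m$. If $(p,T)\ne(2,2)$ and $\boldsymbol\xi\in\mathfrak n\setminus\{0\}$, then $z\mapsto f_{\mathsf t}(e^{z\boldsymbol\xi/2}\mathbf Z)$ is nonconstant for some $\mathsf t$ and some $\mathbf Z\in\mathcal V$.*

*Proof.* Each pixel index occurs $p$ times, so $f_{\mathsf t}(g\mathbf X)=(\det g)f_{\mathsf t}(\mathbf X)$. Hadamard's inequality gives $|f_{\mathsf t}(\mathbf X)|\le\|\mathbf X\|^m$. The first claim follows.

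Say that a polynomial function $f$ on $\mathcal V$ is *homogeneous of weight* $k\in\mathbb R$ if $f(e^{z\boldsymbol\xi/2}\mathbf Z)=e^{kz/2}f(\mathbf Z)$. Every polynomial function is a finite sum of homogeneous ones. In an integral domain, the factors of a nonzero homogeneous product are homogeneous, as one sees by comparing highest and lowest weights.

Suppose that every $f_{\mathsf t}$ has weight zero. Call one of its determinants *mixed* if the columns do not all come from the same image. These $p$ columns can be prescribed arbitrarily on $\mathcal V$, so a mixed determinant is nonzero on $\mathcal V$. It is a factor of some $f_{\mathsf t}$ whose factors are all mixed, hence it is homogeneous.

Write $\xi_t=(V_t,u_t)$, and take $a\ne b$. Choose the first column from image $a$ and the others from image $b$. Homogeneity says that $\det[e^{-sV_b/2}e^{sV_a/2}y_1,y_2,\dots,y_p]$ is a multiple of $\det[y_1,\dots,y_p]$, with a factor depending only on $s$. So $V_a-V_b$ is scalar and traceless, hence zero. Since $\sum_tV_t=0$, all $V_t$ vanish.

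The weight of $f_{\mathsf t}$ is now $\sum_{i,k}u_{\mathsf t(i,k),\,i+k}$, and it vanishes whenever all factors are mixed. Consider the factor whose first column is a given pixel $j$. Take its other columns from a third image if $T\ge3$, or from both $a$ and $b$ if $p\ge3$. It stays mixed when its first column is switched from image $a$ to image $b$. Hence $u_{a,j}=u_{b,j}$. It follows that $\boldsymbol\xi=0$, a contradiction. ∎

**Theorem 4.4 (Unbiasedness and monotonicity of the CG detector).** *Let $(p,T)\ne(2,2)$.*

1. *For every $R>0$ there is $\lambda_R$ such that, for all $\lambda\ge\lambda_R$, the power $P_\lambda$ is strictly increasing along every geodesic segment of length at most $R$ leaving $\mathcal N$.*
2. *There is $\lambda_*=\lambda_*(p,n,T)$ such that*
$$P_\lambda(\boldsymbol\theta)>P_\lambda(\mathbf I)\qquad\text{for all }\lambda\ge\lambda_*\text{ and all }\boldsymbol\theta\notin\mathcal N.$$

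*Proof.* *Step 1: the Hessian of $\rho$ at $\mathbf I$ is positive definite on $\mathfrak n$.* Let $\boldsymbol\xi\in\mathfrak n\setminus\{0\}$, and put
$$v_{\mathbf Z}(z)=\beta Tm\log\big(c(e^{z\boldsymbol\xi/2}\mathbf Z)/T\big).$$
This function is subharmonic, and $\kappa(e^{(\operatorname{Re}z)\boldsymbol\xi})=\int e^{v_{\mathbf Z}(z)}d\omega$. The mean of $e^{v_{\mathbf Z}}$ on the circle $|z|=r$, minus its value at $0$, is nonnegative. Divide this difference by $r^2/4$ and let $r\to0$. Fatou's lemma gives
$$\frac{d^2}{ds^2}\kappa(e^{s\boldsymbol\xi})\Big|_{s=0}\ge\int(\Delta e^{v_{\mathbf Z}})(0)\,d\omega\ge\int e^{v_{\mathbf Z}(0)}|\nabla v_{\mathbf Z}(0)|^2\,d\omega.$$

Suppose the last integral vanishes. By continuity, $\nabla v_{\mathbf Z}(0)=0$ at every regular $\mathbf Z\in\mathcal V$. For such a $\mathbf Z$, the tuple $e^{z\boldsymbol\xi/2}\mathbf Z$ lies in $\mathcal V$ and is regular for $z$ outside a discrete set. So $v_{\mathbf Z}$ is constant outside that set. Since $|f_{\mathsf t}|^2\le c^m$, the entire functions $f_{\mathsf t}(e^{z\boldsymbol\xi/2}\mathbf Z)$ are bounded, hence constant. By density this holds on all of $\mathcal V$, contradicting Proposition 4.3.

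*Step 2: proof of claim 1.* By invariance, it suffices to consider $e^{s\boldsymbol\xi}$ with $|\boldsymbol\xi|=1$ and $0\le s\le R$. Write $\boldsymbol\xi=(\bar\xi,\dots,\bar\xi)+\boldsymbol\xi'$ with $\boldsymbol\xi'\in\mathfrak n\setminus\{0\}$. Put $G_\lambda(s)=\partial_s^2\rho_\lambda(e^{s\boldsymbol\xi})$ and $G(s)=\partial_s^2\rho(e^{s\boldsymbol\xi})$.

By (F2), these smooth functions of $(s,\bar\xi,\boldsymbol\xi')$ vanish to second order at $\boldsymbol\xi'=0$. Taylor's formula and Proposition 4.2 give, uniformly,
$$|G_\lambda(s)-G(s)|\le\varepsilon_\lambda|\boldsymbol\xi'|^2,\qquad|G(s)-G(0)|\le Cs|\boldsymbol\xi'|^2,$$
with $\varepsilon_\lambda\to0$.

Directions tangent to $\mathcal N$ lie in the kernel of the Hessian of $\rho$. Step 1 therefore gives $G(0)\ge2a|\boldsymbol\xi'|^2$ for some $a>0$. So $G\ge a|\boldsymbol\xi'|^2$ on a fixed interval $[0,s_0]$, and $G\ge0$ everywhere by convexity. Integrating,
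$$\partial_s\rho_\lambda(e^{s\boldsymbol\xi})\ge\big(a\min(s,s_0)-\varepsilon_\lambda s\big)|\boldsymbol\xi'|^2.$$
For large $\lambda$, this is positive on $(0,R]$.

*Step 3: large changes.* Move the Riemannian mean of the $\theta_t$ to $I$. Then $\boldsymbol\theta=e^{s\boldsymbol\xi}$ with $s\ge0$ and $\boldsymbol\xi$ a unit vector of $\mathfrak n$. Take $\mathbf g=e^{s\boldsymbol\xi/2}$, so that $\prod_t\det g_t=1$, and put
$$F(\mathbf Z)=\sum_{\mathsf t}|f_{\mathsf t}(\mathbf g\mathbf Z)|^2.$$
By Proposition 4.3, $N_{\mathbf g}\ge C^{-1}F^T$. In this step, $C$ denotes constants depending only on $(p,n,T)$.

Let $h(s)$ be the mean of $F$ over the $(U_t,Q_t)$ when every $\sigma_t$ equals $(1,\dots,1,0)$. By $\mathcal K^T$-invariance, components of different weights are orthogonal. Hence $h(s)=\sum_kh_ke^{ks}$ with $h_k\ge0$.

A holomorphic polynomial that vanishes for all $(U_t,Q_t)$ vanishes on $\mathcal V$, because unitary groups are Zariski dense in general linear groups. By Proposition 4.3, $h_k>0$ for some $k\ne0$, so $h$ is strictly convex. By permutation symmetry, $h'(0)$ is linear in $\sum_t\xi_t$, hence zero. Compactness of the unit sphere of $\mathfrak n$ gives $h(1)-h(0)\ge C^{-1}$. Therefore
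$$h(s)\ge s/C\qquad(s\ge1).$$

Let $\mathcal A$ be the event that $\sigma_{t,j}\in[1,2]$ for all $t$ and all $j<p$, and condition on all the $\sigma_{t,j}$. Averaging over the phases of the columns of the $U_t$ shows that the conditional mean of $F$ is a polynomial in the $\sigma_{t,j}$ with nonnegative coefficients. On $\mathcal A$, it is thus at least $h(s)$.

As a function of the $(U_t,Q_t)$, $F$ is a nonnegative real polynomial of degree at most $4m$. Norms on a finite-dimensional space are equivalent, so its maximum is at most $C$ times its mean. Hence $F\ge h(s)/2$ with conditional probability at least $1/(2C)$.

On $\mathcal A$ we also have $B(\zeta_t)\ge C^{-1}$, by (5) and $c(Q)\le p$. For all $s\ge R\ge1$, it follows that
$$P_\lambda(e^{s\boldsymbol\xi})\ge C^{-1}\,\mathbb P\Big(\mathcal A,\ \sum_ty_t\ge\log\frac{C\lambda}{R^T}\Big).$$
The substitution used in (6) shows that $\mathbb P(\mathcal A,\sum_ty_t\ge L)$ is asymptotic to a positive multiple of $L^{T-1}e^{-\beta L}$. Hence
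$$\liminf_{\lambda\to\infty}\ \inf_{s\ge R,\ \boldsymbol\xi}\ \rho_\lambda(e^{s\boldsymbol\xi})\ge C^{-1}R^{\beta T}.$$
Choose $R$ so that the right-hand side exceeds one. This proves claim 2 for $s\ge R$, and claim 1 covers $0<s\le R$. ∎

For $p=T=2$, Step 1 is false. Two generic images of rank one can be multiplied by $e^{s/2}$ and $e^{-s/2}$ with a single matrix $A$ of determinant one. So $\rho=1$ for a pure change of overall power, and the leading term of the tail does not decide the question.

## 5. Masking of a texture change by a shape change

Theorem 3.4 suggests that the bound on the length in Theorem 4.4 might be removable. Theorem 3.3 suggests that an additional change of shape might always help detection. The next result shows that both suggestions are wrong. Write $M_\lambda=1-P_\lambda$ for the miss probability.

**Theorem 5.1 (Masking).** *Let $T\ge4$, $\lambda>1$ and $K>1$.*

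1. *There are $\Sigma$ and $\tau$ such that $M_\lambda\big(I,\dots,I,(\Sigma,\tau)\big)>K\,M_\lambda\big(I,\dots,I,(I_p,\tau)\big)$.*
2. *There are a geodesic $\gamma$ leaving $\mathcal N$ and $s\in(0,1)$ such that $M_\lambda(\gamma(1))>K\,M_\lambda(\gamma(s))$.*

*Proof.* Let $\mathcal O$ be the open set of tuples of regular images with $\Lambda<\lambda$. Let $X_1,\dots,X_{T-1}$ be standard Gaussian, and write $X_T=[Y,x]$, where $x$ is the last column.

*Step 1: the set $\mathcal Y=\{Y:\ \mathbf X\in\mathcal O\text{ for some }x\}$ has finite expected Lebesgue measure.* Put $a=\frac12T^{-T}\lambda^{-1/m}$. Since $c(X_t)\le c(\mathbf X)$ for every $t$, we have on $\mathcal O$
$$c(X_t)\ge2a\,c(\mathbf X)\qquad\text{for all }t.\tag{7}$$
Choose $\hat\theta$ with $\|\hat\theta^{-1/2}\mathbf X\|^2=c(\hat\theta^{-1/2}\mathbf X)=1$. Every $\theta$ with $\hat\theta/2\preceq\theta\preceq2\hat\theta$ satisfies
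$$\|\theta^{-1/2}X_t\|^2\le2\ \text{ for all }t,\qquad c(\theta^{-1/2}X_1)\ge a.\tag{8}$$
These $\theta$ form a set whose Riemannian volume does not depend on $\hat\theta$. By Fubini's theorem, it suffices to bound the measure of the $(X_1,\dots,X_{T-1},Y)$ compatible with (8) for fixed $\theta$, and to integrate over $\mathcal M$.

Let $e^{-w_{ij}}$ be the eigenvalues of $\theta$, where $i$ indexes pixels and $j$ indexes eigenvectors of its shape matrix. Put $W=\sum w_{ij}$ and $W_+=\sum(w_{ij})_+$. We have four bounds.

- For $1<t<T$, the condition on $X_t$ has probability at most $Ce^{-W_+}$.
- The conditions on $X_1$ also force $\|X_1\|^2\ge ae^{-W/m}$. Splitting the Gaussian density into two equal factors bounds their probability by $C\exp(-W_+-\frac a2e^{-W/m})$.
- The admissible $Y$ have Lebesgue measure at most $C\exp(-\sum_{i<n,\,j}w_{ij})\le Ce^{W_+-W}$.
- In polar coordinates, the volume density of $\mathcal M$ is proportional to $\prod_{j<k}\sinh^2\frac{w_{ij}-w_{ik}}2$, for any $i$. It is at most $C\exp(\frac{p-1}n\|w\|_1)$.

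Since $T\ge4$, we have $(T-2)W_+\ge2W_+=\|w\|_1+W$. The product of the bounds is therefore at most
$$C\exp\Big(-\beta\|w\|_1-2W-\frac a2e^{-W/m}\Big)\le C'e^{-\beta\|w\|_1},$$
which is integrable.

*Step 2: proof of claim 1.* Let $\mu(x)=\mathbb E\operatorname{Leb}\{Y:\mathbf X\in\mathcal O\}$. This function is bounded by Step 1, and lower semicontinuous by Fatou's lemma. It is positive for $x\ne0$, because $\mathcal O$ is open and contains $(X,\dots,X)$ for every regular $X$.

Moreover, $c([Y,x])\le\|x\|^{2/n}(\|Y\|^2+1)$, whereas (7) requires $c([Y,x])\ge2a\,c(X_1)$. By Step 1 and dominated convergence, $\mu(x)\to0$ as $x\to0$.

Take $\tau=(R,\dots,R,\varepsilon)$. Since $\det\Sigma=1$, monotone convergence gives
$$\lim_{R\to\infty}(\pi R)^{p(n-1)}M_\lambda\big(I,\dots,I,(\Sigma,\tau)\big)=\mathbb E\mu(x),\qquad x\sim\mathcal{CN}(0,\varepsilon\Sigma).$$
For $\Sigma=I_p$, the right-hand side tends to zero with $\varepsilon$. For $\Sigma=\operatorname{diag}(\varepsilon^{-1},\varepsilon,1,\dots,1)$, the vector $x$ converges in law to an almost surely nonzero vector, so the right-hand side stays bounded away from zero. Choose $\varepsilon$ small, then $R$ large.

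*Step 3: proof of claim 2.* Keep these $\varepsilon$, $\Sigma$ and $\tau$. Let $V=\operatorname{diag}(L,-L,0,\dots,0)$, and let $O$ be the rotation of angle $\alpha$ in the first two coordinates. Consider the geodesic
$$\gamma_t(s)=(e^{sV},\mathbf 1)\quad(t<T),\qquad\gamma_T(s)=(Oe^{sV}O^H,\tau^{\odot s}).$$
Computing the trace of $e^{-sV}Oe^{sV}O^H$ shows that $\gamma(s)$ is congruent to $\big(I,\dots,I,(\Sigma(s),\tau^{\odot s})\big)$, where
$$\Sigma(s)=\operatorname{diag}(e^{l(s)},e^{-l(s)},1,\dots,1),\qquad\sinh\frac{l(s)}2=\sin\alpha\,\sinh(sL).$$
For large $L$, choose $\alpha$ so that $\Sigma(1)=\Sigma$. At $s=1-L^{-1/2}$, we have $(\Sigma(s),\tau^{\odot s})\to(I_p,\tau)$ as $L\to\infty$. Claim 1 and the continuity of $M_\lambda$ conclude. ∎

In this example, the bright pixels are missed only in a deep fade, whose probability is asymptotically independent of $\Sigma$. The change of shape then restores the norm of the dim pixel, which hides its change of texture.

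## 6. Conclusion

The Fisher geometry of the CG distribution governs the response of the change detector at every sample size. Increasing convex functions of the log-detector grow on average along geodesics leaving the null hypothesis. Unless $p=T=2$, the detector is strictly unbiased at low false alarm rates. The complex Gaussian detector has monotone power at every threshold, whereas for $T\ge4$ the CG detector has this property at none.

Our threshold $\lambda_*$ is not explicit. We have not settled whether the CG detector is unbiased at every threshold, nor the case $p=T=2$. The proofs of convexity use the complex structure and do not cover real data.
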